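\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{propo}{Proposition}[section]
\newtheorem{lemma}[propo]{Lemma}
\newtheorem{definition}[propo]{Definition}
\newtheorem{coro}[propo]{Corollary}
\newtheorem{thm}{Theorem}
\newtheorem{asmp}{Assumption}

\def\reals{{\mathbb R}}
\def\prob{{\mathbb P}}
\def\E{{\mathbb E}}
\def\eps{\varepsilon}
\def\cX{{\cal X}}
\def\cP{{\cal P}}
\def\cW{{\cal W}}
\def\cN{{\cal N}}
\def\Sg{S_{\rm good}}
\def\one{{\mathbf 1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{When is robustness free under differential privacy?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An estimator that runs on contributed data should protect its contributors and withstand those who lie. Liu, Kong, Kakade, and Oh showed that, for Euclidean mean estimation, the two requirements together cost essentially no more samples than each does alone. We study this question for arbitrary estimation problems. Under pure differential privacy there is never an extra cost: any private estimator and any robust estimator can be merged into one that has both properties, losing only constant factors. Under approximate privacy the extra cost can be unbounded, and we locate the value of $\log(1/\delta)$ at which this begins, up to a constant factor. For constant $\eps$, erasures are the only obstruction: a private estimator that tolerates adversarially erased samples can be made to tolerate adversarially replaced ones. Finally, at every $\eps\le1$, we show that a sum can be released after outlier removal with the same order of noise as the Gaussian mechanism, for every removal criterion that is preserved by deleting points. This gives robust and private mean estimators in every norm.
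\end{abstract}

\section{Introduction}

Statistics computed from many contributors face two risks. The output may expose an individual, and some of the inputs may be fabricated. Differential privacy (DP) \cite{DMNS06} addresses the first risk and robust estimation addresses the second. The optimal error under each constraint alone is known for many problems.

Liu, Kong, Kakade, and Oh \cite{LKKO21} asked whether a private estimator needs more samples if it must also be robust. For the Euclidean mean of a sub-Gaussian or covariance bounded distribution, they showed that it essentially does not. They ended by asking for the general relationship between the two notions. The same conclusion has since been reached for regression, covariance estimation, and other problems \cite{LKO22,HKMN23,AUZ23}, each time by designing an algorithm and comparing its rate with a separate lower bound.

The strongest general tool turns a robust estimator into a private one with the exponential mechanism \cite{HKMN23,AUZ23}. Its sample bound is the logarithm of a volume ratio or covering number, divided by $\alpha\eps$, where $\alpha$ is the corruption rate. This can be far above the true cost of privacy. For mean estimation in $\ell_\infty$ under approximate DP, the bound scales as $d$ while $\widetilde O(\sqrt d)$ suffices. For estimating a Lipschitz density on $[0,1]$ to uniform error $r$ under pure DP, it scales as $r^{-3}/\eps$, while the privacy term of a noisy histogram is $\widetilde O(r^{-2}/\eps)$. So these reductions do not say whether robustness is free in general. We address this by comparing with the best private estimator directly, whatever its rate may be.

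Fix any class of distributions and any parameter with values in a metric space. Write $r_{\rm rob}(n,\alpha)$, $r_{\rm priv}(n,\eps,\delta)$, and $r_{\rm both}(n,\alpha,\eps,\delta)$ for the minimax errors from $n$ samples under $\alpha$-corruption, under $(\eps,\delta)$-DP, and under both. Clearly $r_{\rm both}\ge\max\{r_{\rm rob},r_{\rm priv}\}$. The informal statements below assume that $\eps\alpha n$ exceeds a constant. They suppress the failure probability, which changes from one small constant to another.

\medskip\noindent{\bf Pure privacy.}
The trivial lower bound is always tight up to constants. No assumption on dimension, compactness, or the form of the estimators is needed.

\begin{thm}[Informal Theorem~\ref{thm:pure}]
For every estimation problem,
\[
r_{\rm both}(n,\alpha,6\eps,0)\;\le\;2\,r_{\rm rob}(n,2\alpha)+r_{\rm priv}(n,\eps,0).
\]
The same holds with any $\delta\le e^{-3\eps\alpha n}/n$ on the right and $O(\delta^{1/3})$ on the left.
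\end{thm}

\noindent{\bf Approximate privacy.}
For larger $\delta$ the statement is false, already for the Euclidean mean of a sub-Gaussian location family. When $\eps\alpha n\ge\log n$, the transition is therefore at $\log(1/\delta)=\Theta(\eps\alpha n)$.

\begin{thm}[Informal Theorem~\ref{thm:sep}]
There is a location family in $\reals^d$ with $r_{\rm priv}(n,\eps,e^{-\eps\alpha n/32})=0$ and $r_{\rm rob}(n,2\alpha)=O(\sqrt{d/n}+1)$, but with $r_{\rm both}(N,\alpha,1,1/(2N))=\widetilde\Omega(d/N)$ for every $N\ge n$.
\end{thm}

In this example the damage is done by what the adversary removes. That is true in general. Let $r_{\rm erase}(n,\alpha,\eps,\delta)$ be the minimax error of private estimators when the adversary may only blank out an $\alpha$ fraction of the samples, so that every value the estimator sees is genuine.

\begin{thm}[Informal Theorem~\ref{thm:erase}]
For every estimation problem and every $\delta$,
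\[
r_{\rm both}(n,\alpha,\eps,\delta)\;\le\;2\,r_{\rm rob}(n,2\alpha)+r_{\rm erase}(\eps n/25,\,9\alpha,\,1,\,\delta).
\]
\end{thm}

Since $r_{\rm both}\ge\max\{r_{\rm rob},r_{\rm erase}\}$, this characterizes robust and private estimation for constant $\eps$, up to constant factors in the error and the arguments. Moment bounds survive erasures, which helps explain why no extra cost appears in the standard models (Proposition~\ref{pro:boot}).

\medskip\noindent{\bf The Gaussian mechanism.}
For small $\eps$, the last bound runs the private estimator on only $\eps n/25$ samples. For sums we remove this loss.

\begin{thm}[Informal Theorem~\ref{thm:env}]
Fix any property of datasets that is preserved by deleting points. Given $n$ vectors in the unit ball, an $(\eps,\delta)$-DP algorithm releases the sum of a subset having the property, plus sub-Gaussian noise of scale $O(\sqrt{\log(n/\delta)}/\eps)$. If the property can be attained with $k$ deletions, then with high probability the subset omits $O(k+1/\eps)$ points.
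\end{thm}

Consequently, in every norm, the error of robust and private mean estimation is at most a constant times the resilience of the clean data plus the error of the Gaussian mechanism. For sub-Gaussian data and the $\ell_p$ norm with fixed $p\ge2$, we need $\widetilde O(d^{2/p}/\alpha^2+d^{1/2+1/p}/(\alpha\eps))$ samples. For $p>2$ this is sublinear in $d$, whereas the volume bounds of \cite{HKMN23,AUZ23} are linear.

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
Privacy & Private estimator & Cost of adding robustness & Result\\\hline
$\delta\le e^{-3\eps\alpha n}/n$ & arbitrary & constant factors & Theorem~\ref{thm:pure}\\\hline
$\delta\ge e^{-\eps\alpha n/32}$ & arbitrary & can be unbounded & Theorem~\ref{thm:sep}\\\hline
any $\delta$, constant $\eps$ & tolerates erasures & constant factors & Theorem~\ref{thm:erase}\\\hline
$\delta\le1/n$, any $\eps\le1$ & Gaussian mechanism, resilient data & constant factors & Corollary~\ref{cor:norm}\\\hline
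\end{tabular}
\caption{The cost of requiring both privacy and robustness, relative to requiring each separately.}
\end{table}

\subsection{Technical contributions}

The first idea is to use the private estimator as the base measure of an exponential mechanism. On corrupted data this estimator may be wrong almost always. By group privacy, however, it is still right with probability about $e^{-\eps\alpha n}$. A robust estimator supplies a score that separates right from wrong answers by $\alpha n$, so a tilt of strength $O(\eps)$ is enough. No volume is computed.

Tilting magnifies $\delta$ exponentially. For general $\delta$ we therefore tilt the \emph{input} of the private estimator instead. We draw a secret subsample, containing a random number of blanks, that favors inputs on which the private estimator agrees with the robust one. Blanking an entry never lowers this agreement. As a result, no individual is likely to be selected, even conditionally on who else was.

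For sums, earlier methods such as \cite{LKKO21,KMV22,BHS23} design the outlier filter so that its output is stable. We need no stability. We sample from the upper envelope of Gaussian densities centered at all admissible subset sums. The residual from the maximizing center is sub-Gaussian for any set of centers, and this fact gives both privacy and the noise bound.

\subsection{Preliminary on differential privacy (DP)}

Datasets are elements of $\cX^n$, and $d_H$ is the Hamming distance. We write $S\sim S'$ if $d_H(S,S')\le1$.

\begin{definition}[\cite{DMNS06}]
An algorithm $M$ is $(\eps,\delta)$-DP if $\prob(M(S)\in E)\le e^\eps\,\prob(M(S')\in E)+\delta$ for all $S\sim S'$ and all events $E$. The case $\delta=0$ is called pure DP.
\end{definition}

The inequality extends to expectations of $[0,1]$-valued functions. Iterating it gives \emph{group privacy}: if $d_H(S,S')\le j$, then
\begin{equation}\label{eq:group}
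\prob(M(S)\in E)\le e^{j\eps}\big(\prob(M(S')\in E)+j\delta\big).
\end{equation}

\subsection{Problem formulation}

An \emph{estimation problem} consists of a class $\cP$ of distributions on $\cX$, a metric space $(\Theta,\rho)$, and a parameter $\theta:\cP\to\Theta$. We use the adaptive adversary of \cite{LKKO21}.

\begin{asmp}
The clean dataset is $\Sg\sim P^n$ for some $P\in\cP$. After seeing it, an adversary chooses the observed dataset $S$ subject to $d_H(S,\Sg)\le k$. We write $\alpha=k/n$.
\end{asmp}

\begin{definition}\label{def:robust}
A randomized estimator $A$ is \emph{$(k,r,\zeta)$-robust} if, for all $P\in\cP$,
\[
\E_{\Sg}\ \sup_{S:\,d_H(S,\Sg)\le k}\ \prob\big(\rho(A(S),\theta(P))>r\big)\le\zeta .
\]
It is \emph{$(r,\zeta)$-accurate} if this holds with $k=0$. An estimator on datasets over $\cX\cup\{\perp\}$ is \emph{$(k,r,\zeta)$-erasure tolerant} if the bound holds when $S$ ranges over the datasets obtained by replacing at most $k$ entries of $\Sg$ with $\perp$. Its privacy is defined over this larger alphabet.
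\end{definition}

A robust and private estimator becomes erasure tolerant and private if we fill the blanks with a fixed point. Hence $r_{\rm both}\ge r_{\rm erase}$.

\medskip\noindent{\bf Notations.}
Throughout, $0<\eps\le1$ and $0<\zeta\le0.1$. The letter $C$ denotes universal constants, and $\widetilde O$ and $\widetilde\Omega$ hide polylogarithmic factors in $n,d,1/\alpha,1/\delta$. Our constructions define an output distribution for each input, and we analyze them input by input. We do not discuss measurability in the input, which is automatic for countable $\cX$.

\medskip\noindent{\bf Outline.}
We treat pure privacy in \S\ref{sec:pure}, approximate privacy in \S\ref{sec:approx}, and sums in \S\ref{sec:env}. Related work is in Appendix~\ref{sec:related}, followed by the proofs.

\section{Robustness is free under pure privacy}\label{sec:pure}

\subsection{Background on candidate sets of a robust estimator}

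Let $A$ be $(2k,r_1,\zeta)$-robust. As in the inverse sensitivity mechanism \cite{AD20,HKMN23,AUZ23}, we record the parameters that $A$ supports after at most $j$ changes to the data:
\[
K_j(S)=\big\{\vartheta\in\Theta:\ \prob\big(\rho(A(S'),\vartheta)\le r_1\big)>1/2\ \text{ for some $S'$ with }d_H(S,S')\le j\big\}.
\]

\begin{lemma}\label{lem:cand}
If $S\sim S'$, then $K_j(S)\subseteq K_{j+1}(S')$ for all $j$. Moreover, with probability at least $1-2\zeta$ over $\Sg$, every $S$ with $d_H(S,\Sg)\le k$ satisfies
\[
\theta(P)\in K_0(S)\qquad\text{and}\qquad \rho(\vartheta,\theta(P))\le2r_1\ \text{ for all }\vartheta\in K_k(S).
\]
\end{lemma}

\subsection{Tilting a private estimator}

\noindent{\bf Novelty.}
Existing reductions combine a score of this kind with a fixed base measure, and pay for the small mass it gives to correct answers. Our base measure is the law of $M(S)$, where $M$ is a private estimator with error $r_2$.

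\medskip\noindent{\bf Algorithm 1.}
\begin{enumerate}\itemsep0em
\item For $y\in\Theta$, let $h(S,y)$ be the least $j<k$ with $\inf_{\vartheta\in K_j(S)}\rho(y,\vartheta)\le r_2$. If there is none, let $h(S,y)=k$.
\item Output a sample from the distribution proportional to $e^{-2\eps h(S,y)}\,\prob(M(S)\in dy)$.
\end{enumerate}

\begin{thm}\label{thm:pure}
Let $A$ be $(2k,r_1,\zeta)$-robust, and let $M$ be $(\eps,\delta)$-DP and $(r_2,\zeta)$-accurate, both on $n$ samples. Algorithm~1 is $(6\eps,\,22e^{2\eps k}\delta)$-DP. If $\eps k\ge\log(4/\zeta)$ and $\delta\le e^{-\eps k}/(4k)$, it is $(k,\,2r_1+r_2,\,5\zeta)$-robust.
\end{thm}

The proof is in Appendix~\ref{app:pure}. For $\delta=0$, the factor $6$ can be moved to the sample size. Running an $\eps$-DP estimator on a random twelfth of the data is $(\eps/6)$-DP \cite{BBG18}, so $r_{\rm both}(n,\alpha,\eps,0)\le2r_{\rm rob}(n,2\alpha)+r_{\rm priv}(n/12,\eps,0)$. The condition on $\eps k$ is mild: when $\eps k=O(1)$, Eq.~\eqref{eq:group} shows that a pure DP estimator is already robust.

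The proof uses neither independence of the samples nor any property of $d_H$ beyond being a graph distance. It therefore also covers user-level privacy with corrupted users, and node privacy with corrupted nodes.

\section{Under approximate privacy, erasures are the obstruction}\label{sec:approx}

\subsection{An unbounded extra cost}

Let $P_\mu$ be the distribution on $\reals^d$ that returns the point $\mu$ with probability $\alpha/2$ and a sample of $\cN(\mu,{\mathbf I})$ otherwise. The task is to estimate its mean $\mu\in\reals^d$ in the Euclidean norm.

\begin{thm}\label{thm:sep}
Let $\alpha=k/n\le0.1$ and $\eps k\ge20\log(2/\zeta)$, and let $d$ exceed a universal constant.
\begin{enumerate}\itemsep0em
\item[(a)] There is a $(2k,r,\zeta)$-robust estimator with $r=C\sqrt{(d+\log(1/\zeta))/n}+C\alpha\sqrt{\log(1/\alpha)}$.
\item[(b)] There is a $(0,\zeta)$-accurate estimator that is $(\eps,e^{-\eps k/32})$-DP.
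\item[(c)] For all $N\ge n$ and $\eps'>0$, every estimator on $N$ samples that is $(\eps',1/(2N))$-DP and $(\lfloor\alpha N\rfloor,r,0.2)$-robust has
\[
r\ \ge\ \frac{d}{20N\sqrt{\eps'+\log(5N)}}\,.
\]
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:sep}. As $d\to\infty$, the ratio of the error in (c) to the error in (a) diverges for every fixed $N$. So no bound depending only on the two separate sample complexities is possible. The private estimator relies on the atom at $\mu$, and the adversary can afford to remove it.

\subsection{From erasures to arbitrary corruption}

\noindent{\bf Novelty.}
Resilience \cite{SCV18} says that a mean which is stable under deletions can be estimated under arbitrary corruption. We prove a corresponding statement for private algorithms, treated as black boxes. The difficulty is that choosing a clean subset is itself a highly sensitive operation.

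Let $M$ be $(\ell,r_2,\zeta)$-erasure tolerant on $m$ samples. Say that $z\in\cX^m$ \emph{certifies} $\vartheta\in\Theta$ if $\prob(\rho(M(v),\vartheta)>r_2)\le\sqrt\zeta$ for every $v$ obtained from $z$ by at most $\ell$ erasures. For $u\in(\cX\cup\{\perp\})^m$, let $\Gamma(u)$ be the set of parameters certified by some way of filling in the blanks of $u$. Erasing an entry of $u$ can only enlarge $\Gamma(u)$.

A \emph{selection} is a map $\pi:[m]\to[n]\cup\{\perp\}$ that uses no index twice. The dataset $S_\pi$ has the $\pi(t)$-th entry of $S$ in position $t$, or a blank if $\pi(t)=\perp$. There are $N_j=\binom mj\frac{n!}{(n-m+j)!}$ selections with $j$ blanks. We give each of them the weight $\nu(\pi)=2^{-j}/N_j$.

\medskip\noindent{\bf Algorithm 2.}
\begin{enumerate}\itemsep0em
\item Let $h(S,u)$ be the least $j<k$ with $K_j(S)\cap\Gamma(u)\neq\emptyset$. If there is none, let $h(S,u)=k$.
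\item With $\gamma=5m/n$, draw a selection $\pi$ with probability proportional to $\nu(\pi)\,e^{-\gamma h(S,S_\pi)}$.
\item Output $M(S_\pi)$.
\end{enumerate}

\begin{thm}\label{thm:erase}
Let $n\ge25m$, $\alpha=k/n$, and $\ell=\lceil8\alpha m\rceil$. Let $A$ be $(2k,r_1,\zeta)$-robust on $n$ samples. Let $M$ be $(1,\delta)$-DP and $(\ell,r_2,\zeta)$-erasure tolerant on $m$ samples. Algorithm~2 is $(25m/n,\,\delta)$-DP. If $\alpha m\ge\log(4/\zeta)$, it is $(k,\,2r_1+r_2,\,7\sqrt\zeta)$-robust.
\end{thm}

Erasure tolerance often comes for free. Erasing at most half of the points at most doubles the empirical average of a nonnegative function. Hence, if a clean sample satisfies an upper bound on moments or tails, its large subsets do too, with a larger constant. The next result then applies to any private estimator for that larger class. Both proofs are in Appendix~\ref{app:erase}.

\begin{propo}\label{pro:boot}
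Let $M_0$ be $(1,\delta)$-DP and $(r_2,\zeta/2)$-accurate on $m_0$ samples for a class ${\cal Q}$ on which $\theta$ is also defined. Let $m\ge20m_0$ and $\ell\le m/2$. Suppose that for each $P\in\cP$, with probability $1-\zeta/2$ over $m$ samples, every subset of at least $m-\ell$ of them has an empirical distribution $Q\in{\cal Q}$ with $\rho(\theta(Q),\theta(P))\le r_0$. Then there is a $(1,\delta)$-DP and $(\ell,r_0+r_2,\zeta)$-erasure tolerant estimator for $\cP$ on $m$ samples.
\end{propo}

\noindent{\bf Run-time.}
Algorithms~1 and~2 concern statistical cost. They search over datasets and are not efficient in general.

\section{The Gaussian envelope mechanism}\label{sec:env}

We describe an outlier filter by the weightings of the data that it accepts.

\begin{definition}\label{def:filter}
A \emph{filter} assigns to each $S\in\cX^n$ a nonempty compact set $\cW(S)\subseteq[0,1]^n$ with the following property. If $w\in\cW(S)$, then setting $w_i$ to zero gives an element of $\cW(S')$ for every $S'$ that agrees with $S$ outside entry $i$, including $S'=S$.
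\end{definition}

One example is the set of indicator vectors of subsets with a given deletion-closed property. Another is the convex constraint $\sum_iw_ix_ix_i^\top\preceq Cn{\mathbf I}$.

Let $\phi:\cX\to\reals^D$ satisfy $\|\phi(x)\|_2\le1$. For $S=(x_i)_{i\in[n]}$, put $\Phi_S(w)=\sum_iw_i\phi(x_i)$.

\medskip\noindent{\bf Algorithm 3.}
Set $\lambda=\eps/4$ and $\sigma=16\sqrt{2\log(2n/\delta)}/\eps$. Output $Y\in\reals^D$ with density proportional to
\[
f_S(y)=\max_{w\in\cW(S)}\ \exp\Big(-\lambda\|\one-w\|_1-\frac{\|y-\Phi_S(w)\|_2^2}{2\sigma^2}\Big).
\]

\noindent{\bf Analysis.}
Let $w(y)$ be the lexicographically first maximizer, and let $Z=Y-\Phi_S(w(Y))$. Neither is released.

\begin{thm}\label{thm:env}
For every filter and every $\delta\in(0,1)$, Algorithm~3 is $(\eps,\delta)$-DP. On every dataset, its output $Y=\Phi_S(w(Y))+Z$ satisfies the following.
\begin{enumerate}\itemsep0em
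\item[(a)] $\E\,e^{\ip vZ}\le e^{\sigma^2\|v\|_2^2/2}$ for all $v\in\reals^D$.
\item[(b)] If $k\ge4/\eps$ and some $w^*\in\cW(S)$ has $\|\one-w^*\|_1\le k$, then $\|\one-w(Y)\|_1\le3k$ with probability at least $1-2e^{-\eps k/4}$.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:env}. The bounds depend neither on the dimension nor on the complexity of the filter. For $\delta\le1/n$, the scale $\sigma$ is within a constant factor of the usual Gaussian mechanism for an unfiltered sum. The statistics that define the filter are never released. In particular, the private principal component analysis that causes the $d^{3/2}$ term in \cite{LKKO21} is not needed.

\medskip\noindent{\bf Mean estimation in every norm.}
For a norm $\|\cdot\|$ on $\reals^d$, let $\omega=\E\|g\|$ with $g\sim\cN(0,{\mathbf I})$, and let $b=\max_{\|v\|_2=1}\|v\|$. Following \cite{SCV18}, a dataset is \emph{$(r,j)$-resilient around $\mu$} if every subset omitting at most $j$ points has mean within $r$ of $\mu$ in this norm.

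\begin{coro}\label{cor:norm}
Let $k\le0.1n$, $\eps k\ge4\log(2/\zeta)$, and $n\ge5\sigma\sqrt{2\log(2/\zeta)}$. For every norm and all $r,R>0$, there is an $(\eps,\delta)$-DP estimator with the following guarantee. If $\Sg$ lies in a known Euclidean ball of radius $R$ and is $(r,4k)$-resilient around $\mu$, and $d_H(S,\Sg)\le k$, then with probability $1-3\zeta$,
\[
\|\hat\mu-\mu\|\ \le\ 3r+C\,\frac{R\sqrt{\log(2n/\delta)}}{\eps n}\Big(\omega+b\sqrt{\log(1/\zeta)}\Big).
\]
\end{coro}

For $1$-sub-Gaussian data with an unrestricted mean, the robust range estimator of \cite[Appendix D]{LKKO21} supplies a ball with $R=\widetilde O(\sqrt d)$ once $n=\widetilde\Omega(\sqrt d/\eps)$. With the resilience bound of Lemma~\ref{lem:res}, the error at constant $\zeta$ is
\[
O\Big(b\,\alpha\sqrt{\log(1/\alpha)}+\frac{\omega}{\sqrt n}\Big)+\widetilde O\Big(\frac{\omega\sqrt d}{\eps n}\Big).
\]
For $\ell_p$ with fixed $p\ge2$ we have $b=1$ and $\omega=O(d^{1/p})$, which gives the bound in the introduction. At constant $\eps$, the last term is necessary up to logarithms even without corruption. This follows from Lemma~\ref{lem:trace} and $\|v\|_p\ge d^{1/p-1/2}\|v\|_2$.

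\medskip\noindent{\bf Run-time.}
If $\cW(S)$ is convex, then $f_S$ is log-concave. In that case $Y$ can be sampled to total variation error $\eta$ with ${\rm poly}(n,D,\sigma,\log(1/\eta))$ evaluations of $f_S$, each a convex program over $\cW(S)$ (Appendix~\ref{app:time}). The filter in Corollary~\ref{cor:norm} is not convex, and we do not claim that it is efficient.

\section{Conclusion}

The absence of an extra cost found in \cite{LKKO21} holds for every estimation problem under pure privacy. Under approximate privacy it can fail without bound. For constant $\eps$, it fails only when erasures alone already make private estimation harder. For sums, arbitrary deletion-closed filters can be applied at the noise level of the Gaussian mechanism.

Two questions remain. Theorem~\ref{thm:erase} multiplies the whole sample size of the private estimator by $1/\eps$, and we have avoided this only for sums. It would be interesting to know whether the factor can be avoided for every convex class of distributions. It would also be useful to have a fast sampler for Algorithm~3, since the mechanism could then replace the noisy gradient sum in private training.

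\appendix

\section{Related work}\label{sec:related}

\noindent{\bf Robustness and privacy.}
The connection goes back to \cite{DL09}. After \cite{LKKO21}, the resilience approach was extended in \cite{LKO22}, and efficient mean estimators with nearly optimal sample size were obtained in \cite{HKM22,HKMN23}. The closest results to Theorem~\ref{thm:pure} are the reductions of \cite{HKMN23,AUZ23}, which remain the basis of recent work \cite{CDMM26,KMMMU26}. They were shown in \cite{AUZ23} to be optimal for low-dimensional tasks. Conversely, private estimators whose failure probability is exponentially small in $\eps\alpha n$ are automatically robust \cite{GH22}. We need only a constant failure probability, and we place no restriction on the dimension. In the local model, \cite{LBY22} found that the two costs separate in four concrete problems.

\medskip\noindent{\bf Learning theory.}
A pure private learner yields a data-independent prior \cite{BNS19}, by group privacy over the entire dataset. Algorithm~1 applies group privacy only to the corrupted entries, which saves a factor of $1/\alpha$. Private realizable classifiers can be made agnostic \cite{ABMS20}. In distribution learning, \cite{BBKL23} separated subtractive from additive contamination, and showed that approximate DP learnability does not imply robust learnability. Their use of a rare informative event anticipates the atom in Theorem~\ref{thm:sep}. In our example, however, the robust problem is easy and only the combination is hard.

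\medskip\noindent{\bf Techniques.}
Algorithms~1 and~2 build on the exponential mechanism \cite{MT07}. Conditioning a private algorithm on a good score appears in \cite{LT19}. Stable outlier removal was developed for pairwise conditions in \cite{TCKMS22}, for convex relaxations with polynomial overhead in \cite{KMV22}, and for Mahalanobis outliers in \cite{BHS23}. An envelope of densities is used to extend pure DP algorithms in \cite{BCSZ18}. Without its penalty term, the density in Algorithm~3 is Shtarkov's normalized maximum likelihood distribution, whose normalizer is the Wills functional \cite{Mou23}. The shift argument for Theorem~\ref{thm:env}(a) is the known proof that log-smooth densities have sub-Gaussian scores; see \cite{AC24}. Lemma~\ref{lem:trace} is a standard tracing argument \cite{DSSUV15,KLSU19}, included in the form we need.

\section{Proofs for pure privacy}\label{app:pure}

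\subsection{Proof of Lemma~\ref{lem:cand}}

The inclusion follows from the triangle inequality for $d_H$. By Markov's inequality, with probability at least $1-2\zeta$ every $S'$ within distance $2k$ of $\Sg$ has $\prob(\rho(A(S'),\theta(P))\le r_1)>1/2$. Assume this, and let $d_H(S,\Sg)\le k$. Taking $S'=S$ gives $\theta(P)\in K_0(S)$.

If $\vartheta\in K_k(S)$ is witnessed by $S'$, then $d_H(S',\Sg)\le2k$. The events $\rho(A(S'),\vartheta)\le r_1$ and $\rho(A(S'),\theta(P))\le r_1$ both have probability greater than $1/2$. They therefore intersect, and $\rho(\vartheta,\theta(P))\le2r_1$. \qed

\subsection{Proof of Theorem~\ref{thm:pure}}

The sublevel sets of $h(S,\cdot)$ are closed, so we may define
\[
F_S(E)=\E\big[e^{-2\eps h(S,M(S))}\,\one\{M(S)\in E\}\big].
\]
The output law is $Q_S=F_S/F_S(\Theta)$. Since $h\le k$, we have $F_S(\Theta)\ge e^{-2\eps k}$.

\medskip\noindent{\bf Differential privacy guarantee.}
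Let $S\sim S'$. Lemma~\ref{lem:cand} gives $|h(S,y)-h(S',y)|\le1$. Apply the privacy of $M$ to the $[0,1]$-valued function $e^{-2\eps h(S,\cdot)}\one_E$, and then replace $h(S,\cdot)$ by $h(S',\cdot)$. This gives
\[
F_S(E)\le e^{3\eps}F_{S'}(E)+\delta .
\]
Put $\delta_1=e^{2\eps k}\delta$, so that $\delta/F_S(\Theta)\le\delta_1$. The same inequality with $S$ and $S'$ exchanged gives $F_{S'}(\Theta)/F_S(\Theta)\le e^{3\eps}+\delta_1$. Therefore
\[
Q_S(E)\le e^{3\eps}(e^{3\eps}+\delta_1)\,Q_{S'}(E)+\delta_1\le e^{6\eps}Q_{S'}(E)+22\,\delta_1 .
\]

\noindent{\bf Accuracy.}
Let $B=\{y:\rho(y,\theta(P))\le r_2\}$. By Markov's inequality, $\prob(M(\Sg)\in B\mid\Sg)\ge1/2$ with probability at least $1-2\zeta$. Assume this and the event of Lemma~\ref{lem:cand}, and let $d_H(S,\Sg)\le k$. By Eq.~\eqref{eq:group},
\[
\prob(M(S)\in B)\ge\tfrac12e^{-\eps k}-k\delta\ge\tfrac14e^{-\eps k}.
\]
Every $y\in B$ has $h(S,y)=0$, so $F_S(\Theta)\ge e^{-\eps k}/4$. Every $y$ with $\rho(y,\theta(P))>2r_1+r_2$ is at distance more than $r_2$ from $K_k(S)$, so it has $h(S,y)=k$. Such outputs have total probability at most $4e^{\eps k}e^{-2\eps k}\le\zeta$. Adding the two excluded events gives $5\zeta$. \qed

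\section{Proof of Theorem~\ref{thm:sep}}\label{app:sep}

\noindent{\bf Part (a).}
The distribution $P_\mu$ is $1$-sub-Gaussian around $\mu$. By Lemma~\ref{lem:res}, with probability $1-\zeta$ the clean dataset is $(r/2,4k)$-resilient around $\mu$, for $r$ as stated. Output any $\mu'$ such that some dataset within distance $2k$ of $S$ is $(r/2,4k)$-resilient around $\mu'$. That dataset agrees with $\Sg$ on at least $n-4k$ entries. The mean of these entries is within $r/2$ of both $\mu$ and $\mu'$.

\medskip\noindent{\bf Part (b).}
We use propose-test-release \cite{DL09}. Let $G(S)$ be the multiplicity of the most frequent value minus that of the second most frequent value. It changes by at most $2$ between neighbors. With $\delta=e^{-\eps k/32}$, release the most frequent value if
\[
G(S)+{\rm Lap}(2/\eps)>2+(2/\eps)\log(1/\delta)=2+k/16,
\]
and release $0$ otherwise.

If one of two neighbors has $G>2$, both have the same unique mode, and the output is the same function of an $\eps$-DP bit. Otherwise each passes the test with probability at most $\delta$. So the estimator is $(\eps,\delta)$-DP.

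By a Chernoff bound, $\mu$ appears in $\Sg$ at least $k/4$ times with probability $1-e^{-k/16}$. All other values are almost surely distinct. Since $k\ge48$, the gap $G$ then exceeds the threshold by at least $3k/16-3\ge k/8$. The total failure probability is at most $2e^{-\eps k/16}\le\zeta$.

\medskip\noindent{\bf Part (c).}
The adversary replaces each copy of $\mu$ by a fresh sample of $\cN(\mu,{\mathbf I})$. This exceeds its budget with probability at most $e^{-\alpha N/6}\le0.01$, and it produces i.i.d.\ Gaussian data. It remains to apply the following lemma.

\begin{lemma}\label{lem:trace}
Let $d$ exceed a universal constant. Suppose that $\hat\mu$ is $(\eps',1/(2N))$-DP, and that $\|\hat\mu-\mu\|_2\le r$ with probability at least $0.79$ on $N$ samples from $\cN(\mu,{\mathbf I})$, for every $\mu$. Then $r\ge d/(20N\sqrt{\eps'+\log(5N)})$.
\end{lemma}

\begin{proof}
We may assume $r\le d/(20N)$. Draw $\mu\sim\cN(0,d^2{\mathbf I})$. Put $N'=N+d^{-2}$, and let $\bar\mu=\sum_ix_i/N'$ be the posterior mean. Then $\xi=\sqrt{N'}(\bar\mu-\mu)$ is standard Gaussian and independent of the data and of $\hat\mu$. Since $\sum_i(x_i-\mu)=\sqrt{N'}\xi+d^{-2}\mu$,
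\[
\sum_i\ip{\hat\mu-\mu}{x_i-\mu}=\|\xi\|_2^2+\sqrt{N'}\ip{\hat\mu-\bar\mu}{\xi}+d^{-2}\ip{\hat\mu-\mu}{\mu}.
\]
For large $d$, the following hold together with probability at least $0.7$:
\[
\|\hat\mu-\mu\|_2\le r,\qquad 0.9d\le\|\xi\|_2^2\le4d,\qquad \|\mu\|_2\le2d^{3/2},\qquad |\ip{\hat\mu-\bar\mu}{\xi}|\le2\|\hat\mu-\bar\mu\|_2 .
\]
On this event the second term is at most $2(\sqrt{2N}\,r+\|\xi\|_2)\le0.15d+4\sqrt d$ in absolute value, and the third is at most $\sqrt d$. So the sum is at least $d/2$. Hence there is an index $i$ for which the event
\[
E_i=\big\{\|\hat\mu-\mu\|_2\le r,\ \ \ip{\hat\mu-\mu}{x_i-\mu}\ge d/(2N)\big\}
\]
has probability at least $0.7/N$.

Now compute $\hat\mu$ with $x_i$ replaced by an independent copy. Given $\mu$, this estimate is independent of $x_i$, so the corresponding event has probability at most $\exp(-d^2/(8N^2r^2))$. Applying privacy conditionally on $\mu$ and on both datasets gives
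\[
0.7/N\le\exp\big(\eps'-d^2/(8N^2r^2)\big)+1/(2N).
\]
Thus $d^2/(8N^2r^2)\le\eps'+\log(5N)$, which implies the claim.
\end{proof}

\section{Proofs for erasure tolerant estimators}\label{app:erase}

\subsection{Proof of Theorem~\ref{thm:erase}}

We separate the dataset $S$ that defines the score from the dataset $V$ that is subsampled:
\[
F(S,V;E)=\sum_\pi\nu(\pi)\,e^{-\gamma h(S,V_\pi)}\,\prob(M(V_\pi)\in E).
\]
The output law is $Q_S(E)=F(S,S;E)/F(S,S;\Theta)$. By Lemma~\ref{lem:cand}, changing one entry of the first argument changes $F$ by a factor of at most $e^\gamma$. The next lemma treats the second argument. Put $p=4m/n$.

\begin{lemma}\label{lem:select}
If $V\sim V'$, then for all $S$ and $E$,
\begin{align}
F(S,V;\Theta)&\le(1+p)\,F(S,V';\Theta),\label{eq:mass}\\
F(S,V;E)&\le(1+ep)\,F(S,V';E)+p\delta\,F(S,V';\Theta).\label{eq:event}
\end{align}
\end{lemma}

\begin{proof}
Suppose $V$ and $V'$ differ in entry $i$. If a selection $\pi$ uses $i$, define its \emph{parent} $\pi'$ by replacing $i$ with $\perp$. A selection $\pi'$ that avoids $i$ and has $j\ge1$ blanks has exactly $j$ children, each with $j-1$ blanks. Their total weight, divided by $\nu(\pi')$, is
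\[
\frac{2jN_j}{N_{j-1}}=\frac{2(m-j+1)}{n-m+j}\le p .
\]
A child $\pi$ satisfies $\Gamma(V_\pi)\subseteq\Gamma(V_{\pi'})$, and hence $h(S,V_\pi)\ge h(S,V_{\pi'})$. By the privacy of $M$, it also satisfies $\prob(M(V_\pi)\in E)\le e\,\prob(M(V_{\pi'})\in E)+\delta$. Grouping children with their parents gives
\[
F(S,V;E)\le\sum_{\pi'\text{ avoiding }i}\nu(\pi')\,e^{-\gamma h(S,V_{\pi'})}\Big((1+ep)\,\prob(M(V_{\pi'})\in E)+p\delta\Big).
\]
Every $\pi'$ in this sum has $V_{\pi'}=V'_{\pi'}$, which proves Eq.~\eqref{eq:event}. For $E=\Theta$ all the probabilities equal one, and the same grouping proves Eq.~\eqref{eq:mass}.
\end{proof}

\noindent{\bf Differential privacy guarantee.}
Let $S\sim S'$. Use Eq.~\eqref{eq:event} in the numerator of $Q_S$ and Eq.~\eqref{eq:mass} in the denominator, and change the first argument in both. This gives
\[
Q_S(E)\le e^{2\gamma}(1+p)\big((1+ep)\,Q_{S'}(E)+p\delta\big).
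\]
Here $2\gamma+p+ep\le25m/n$. Also $e^{2\gamma}(1+p)p\le1$, because $m/n\le1/25$.

\medskip\noindent{\bf Accuracy.}
By Markov's inequality, a sample from $P^m$ fails to certify $\theta(P)$ with probability at most $\sqrt\zeta$. For each selection $\pi$ without blanks, $(\Sg)_\pi\sim P^m$. By Markov's inequality again, with probability at least $1-2\sqrt\zeta$ at least half of these selections certify $\theta(P)$. Assume this and the event of Lemma~\ref{lem:cand}, and let $d_H(S,\Sg)\le k$.

The selections without blanks have total weight one. Those that certify $\theta(P)$ have $h(S,(\Sg)_\pi)=0$, because $\theta(P)\in K_0(S)$. So $F(S,\Sg;\Theta)\ge1/2$. Applying Eq.~\eqref{eq:mass} $k$ times gives
\[
F(S,S;\Theta)\ge\tfrac12e^{-pk}=\tfrac12e^{-4\alpha m}.
\]
All selections together have weight at most $2$, and those with more than $\ell$ blanks have weight at most $2^{-\ell}$. Since $\gamma k=5\alpha m$, the sampled selection satisfies
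\[
\prob\big(h(S,S_\pi)=k\big)\le4e^{-\alpha m}\le\zeta,\qquad
\prob(\pi\text{ has more than $\ell$ blanks})\le2e^{4\alpha m}2^{-8\alpha m}\le\zeta .
\]
Outside these events there is some $\vartheta\in K_k(S)\cap\Gamma(S_\pi)$, and $S_\pi$ arises by at most $\ell$ erasures from a dataset that certifies $\vartheta$. So $\rho(M(S_\pi),\vartheta)\le r_2$ with probability at least $1-\sqrt\zeta$. Lemma~\ref{lem:cand} gives $\rho(\vartheta,\theta(P))\le2r_1$. The total failure probability is at most $4\zeta+3\sqrt\zeta\le7\sqrt\zeta$. \qed

\subsection{Proof of Proposition~\ref{pro:boot}}

Given $u$, list its non-blank entries. If there are fewer than $\lceil m/2\rceil$, pad the list to that length with a fixed point. Run $M_0$ on $m_0$ independent draws from the uniform distribution $Q_u$ on the list. With at most $\ell$ erasures there is no padding, so erasure tolerance follows from the hypotheses.

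If $u\sim u'$, the lists differ by at most one replacement, insertion, or deletion. So $Q_u$ and $Q_{u'}$ are within $t=2/m$ in total variation, and both are mixtures that give weight $1-t$ to a common distribution $Q_0$. Fix an event, and let $q,q',q_0$ be its probabilities when $M_0$ is run on draws from $Q_u,Q_{u'},Q_0$. Each of the first two samples can be coupled with the third by resampling $J\sim{\rm Bin}(m_0,t)$ independently chosen entries. By Eq.~\eqref{eq:group},
\[
q\le\E[e^J]\,q_0+\E[Je^J]\,\delta,\qquad q'\ge\E[e^{-J}]\,q_0-\E[J]\,\delta .
\]
Since $m_0t\le0.1$, we have $\E J\le0.1$, $\E e^J\le1.2$, $\E[Je^J]\le0.33$, and $\E e^{-J}\ge0.9$. Therefore $q\le e\,q'+\delta$. \qed

\section{The analysis of the Gaussian envelope mechanism}\label{app:env}

\subsection{Proof of Theorem~\ref{thm:env}}

The function $f_S$ is continuous and positive. It is integrable because $\|\Phi_S(w)\|_2\le n$. Write $z(y)=y-\Phi_S(w(y))$, so that $Z=z(Y)$.

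\medskip\noindent{\bf Part (a).}
The weights $w(y)$ are also feasible at the point $y-\sigma^2v$. Hence
\[
f_S(y-\sigma^2v)\ge f_S(y)\exp\big(\ip v{z(y)}-\sigma^2\|v\|_2^2/2\big).
\]
Integrating over $y$ and dividing by $\int f_S$ proves the claim.

\medskip\noindent{\bf Differential privacy guarantee.}
Let $S$ and $S'$ differ in entry $i$. Define $f_0$ like $f_S$, but with the maximum restricted to $w_i=0$. By Definition~\ref{def:filter}, we obtain the same function from $S'$. In particular, $f_0\le\min\{f_S,f_{S'}\}$.

Setting the $i$-th coordinate of $w(y)$ to zero raises the penalty by at most $\lambda$, and changes the residual to $z(y)+w_i(y)\phi(x_i)$. With $\xi(y)=\ip{z(y)}{\phi(x_i)}/\sigma$, this gives
\begin{equation}\label{eq:loss}
\log\frac{f_S(y)}{f_0(y)}\le\lambda+\frac1{2\sigma^2}+\frac{|\xi(y)|}{\sigma}.
\end{equation}
By part (a), $\E e^{t\xi(Y)}\le e^{t^2/2}$ for all $t\in\reals$. So $\E|\xi(Y)|\le1$, and $|\xi(Y)|\le\sqrt{2\log(2/\delta)}$ with probability at least $1-\delta$. By Jensen's inequality and Eq.~\eqref{eq:loss},
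\[
\frac{\int f_0}{\int f_S}=\E\,\frac{f_0(Y)}{f_S(Y)}\ge\exp\Big(-\lambda-\frac1{2\sigma^2}-\frac1\sigma\Big).
\]
The same bound holds with $S'$ in place of $S$. The privacy loss at $y$ is therefore
\[
\log\frac{f_S(y)}{f_{S'}(y)}+\log\frac{\int f_{S'}}{\int f_S}
\ \le\ \log\frac{f_S(y)}{f_0(y)}+\log\frac{\int f_{S'}}{\int f_0}
\ \le\ 2\lambda+\frac1{\sigma^2}+\frac{1+|\xi(y)|}{\sigma}.
\]
When $Y$ is drawn on input $S$, this is at most $\eps/2+\eps/256+\eps/8\le\eps$ with probability at least $1-\delta$. This implies $(\eps,\delta)$-DP.

\medskip\noindent{\bf Part (b).}
Let $c=(2\pi\sigma^2)^{D/2}$. Using $w^*$ in the maximum gives $\int f_S\ge c\,e^{-\lambda k}$. For $j>0$, define
\[
B_j=\{\Phi_S(w)-\Phi_S(\one):\ w\in[0,1]^n,\ \|\one-w\|_1\le j\}.
\]
For a standard Gaussian vector $g$,
\[
\E\sup_{v\in B_j}\ip gv\le j\,\E\max_i|\ip g{\phi(x_i)}|\le j\sqrt{2\log(2n)}\le\sigma\lambda j/4 .
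\]
Substituting $y=\sigma g$ and applying Lemma~\ref{lem:wills} to $B_j/\sigma$ gives
\[
\frac1c\int\sup_{v\in B_j}e^{-\|y-v\|_2^2/(2\sigma^2)}\,dy
=\E\exp\Big(\sup_{v\in B_j}\Big[\frac{\ip gv}{\sigma}-\frac{\|v\|_2^2}{2\sigma^2}\Big]\Big)\le e^{\lambda j/4}.
\]
Consider the set of $y$ with $tk<\|\one-w(y)\|_1\le(t+1)k$. On this set, $f_S$ is at most $e^{-\lambda tk}$ times the integrand above with $j=(t+1)k$, translated by $\Phi_S(\one)$. The set therefore has probability at most $\exp(\lambda k(1-t+(t+1)/4))$. Summing over integers $t\ge3$ and using $\lambda k\ge1$,
\[
\prob\big(\|\one-w(Y)\|_1>3k\big)\le\frac{e^{-\lambda k}}{1-e^{-3/4}}\le2e^{-\eps k/4}.
\]
This completes the proof. \qed

\subsection{Proof of Corollary~\ref{cor:norm}}

Center the ball at the origin. Let $\cW(S)$ consist of the indicator vectors of the sets $T$ on which $S$ agrees with some dataset that lies in the ball and is $(r,4k)$-resilient around some point. This is a filter. Take $\phi(x)=(x/R,1)/\sqrt2$ inside the ball and $\phi(x)=0$ outside it. Run Algorithm~3, write $Y=(Y_1,Y_0)$ and $Z=(Z_1,Z_0)$ in $\reals^d\times\reals$, and output $\hat\mu=RY_1/Y_0$. Privacy follows from Theorem~\ref{thm:env}.

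The uncorrupted entries form an admissible set. So with probability $1-\zeta$, the maximizer $w(Y)$ is the indicator of a set $T$ with $|T|\ge n-3k$. Let $\mu_T$ be the mean of $S$ on $T$, and let $\mu'$ be the center of a resilient dataset that agrees with $S$ on $T$. Then $\|\mu_T-\mu'\|\le r$. At least $n-4k$ entries of $T$ are uncorrupted, and their mean is within $r$ of both $\mu$ and $\mu'$. Hence $\|\mu_T-\mu\|\le3r$.

With probability $1-\zeta$ we have $|Z_0|\le\sigma\sqrt{2\log(2/\zeta)}\le n/5$, and then $Y_0=|T|/\sqrt2+Z_0\ge n/4$. By Lemma~\ref{lem:tal}, $\|Z_1\|\le C\sigma(\omega+b\sqrt{\log(1/\zeta)})$ with probability $1-\zeta$. The claim follows from
\[
\hat\mu-\mu_T=\frac{RZ_1-Z_0\mu_T}{Y_0}
\]
and $\|\mu_T\|\le bR$. \qed

\subsection{Sampling for convex filters}\label{app:time}

If $\cW(S)$ is convex, then $U=-\log f_S$ is a partial minimum of a jointly convex function, and so is convex. By Theorem~\ref{thm:env}(a), $\|Y\|_\infty\le s:=n+\sigma\sqrt{2\log(4D/\eta)}$ with probability at least $1-\eta/2$. On this cube, $U$ is $L$-Lipschitz with $L=(s\sqrt D+n)/\sigma^2$. A density proportional to $e^{-U}$ on such a cube can be sampled to total variation error $\eta/2$ with ${\rm poly}(D,sL,\log(1/\eta))$ evaluations of $U$ \cite{LV06}. The total sampling error $\eta$ increases $\delta$ by at most $(1+e^\eps)\eta$.

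\section{Technical lemmas}

\begin{lemma}[Vitale \cite{Vit96}]\label{lem:wills}
For a nonempty compact set $B\subset\reals^D$ and $g\sim\cN(0,{\mathbf I})$,
\[
\E\exp\Big(\sup_{v\in B}\big[\ip gv-\|v\|_2^2/2\big]\Big)\le\exp\Big(\E\sup_{v\in B}\ip gv\Big).
\]
\end{lemma}

Call a random vector $X$ \emph{$1$-sub-Gaussian} if $\E e^{\ip vX}\le e^{\|v\|_2^2/2}$ for all $v$.

\begin{lemma}[Talagrand's comparison inequality; see {\cite[\S8.6]{Ver18}}]\label{lem:tal}
If $X$ is $1$-sub-Gaussian, then for every norm and every $t\ge0$, we have $\|X\|\le C(\omega+bt)$ with probability at least $1-2e^{-t^2}$.
\end{lemma}

\begin{lemma}\label{lem:res}
Let $x_1-\mu,\dots,x_n-\mu$ be independent and $1$-sub-Gaussian, and let $1\le k=\alpha n\le0.1n$. For any fixed norm, with probability $1-\zeta$ the dataset is $(r,4k)$-resilient around $\mu$ with
\[
r=C\Big(\frac{\omega+b\sqrt{\log(1/\zeta)}}{\sqrt n}+b\,\alpha\sqrt{\log(1/\alpha)}\Big).
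\]
\end{lemma}

\begin{proof}
For each nonempty $J\subseteq[n]$, the vector $|J|^{-1/2}\sum_{i\in J}(x_i-\mu)$ is $1$-sub-Gaussian. Apply Lemma~\ref{lem:tal} to $J=[n]$ with $t^2=\log(4/\zeta)$. Apply it also to the at most $(e/(4\alpha))^{4k}$ sets of size at most $4k$, with $t^2=4k\log(e/(4\alpha))+\log(4/\zeta)$. All these bounds hold together with probability $1-\zeta$. The sum over a subset that omits $J$ is the sum over $[n]$ minus the sum over $J$. Dividing by its size, which is at least $n/2$, proves the claim.
\end{proof}

\end{document}
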